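# Empirical processes of light-tailed long-memory sequences up to the sample maximum

Claude

*Autonomous unpublished manuscript*

We study causal linear processes, with short or long memory, whose squared coefficients have polynomially decaying tail sums and whose innovations have rapidly varying tails. Bounded, Poisson, normal, exponential and lognormal innovations are included. We impose a smoothness condition which fractional integration satisfies for every innovation law. The expansion of the empirical distribution function due to Ho and Hsing and to Wu is shown to hold at all levels simultaneously: under Wu's summability condition, its remainder obeys the same maximal inequality as for independent data, and satisfies the weighted central limit theorem exactly for the Chibisov–O'Reilly weights. If the non-zero coefficients are distinct and the innovation law has no atom at its upper endpoint, the remainder tends to Brownian motion at every intermediate level, and exceedances of extreme levels are asymptotically Poisson. For non-increasing coefficients, an atom of mass $\pi>0$ at that endpoint gives extremal index $1-\pi$. The Poisson limit can fail under any rate of decay slower than polynomial, so Berman's logarithmic condition does not extend to non-Gaussian linear processes.

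*Keywords:* Chibisov–O'Reilly theorem; extremal index; linear process; long-range dependence; tail empirical process.

## 1. Introduction

A basic model for long memory is the linear process $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$, with independent and identically distributed (i.i.d.) innovations and with $a_j$ of order $j^{-\beta}$, $\frac12<\beta<1$. Let $F$ be its marginal distribution function and $\bar F=1-F$. In the body of the distribution the empirical process is well understood. Following the Gaussian work of Dehling and Taqqu (1989), Ho and Hsing (1996) expanded it in polynomial forms of the innovations. Wu (2003) proved that, once enough terms are removed, the remainder is asymptotically Gaussian on the scale $\sqrt n$.

For independent observations much more is known. The number of exceedances of a high level $u$ fluctuates on the scale $\sqrt{n\bar F(u)}$. Chibisov (1964) and O'Reilly (1974) found the exact weights under which Donsker's theorem survives. Brownian motion appears when $\bar F(u)\to0$ and $n\bar F(u)\to\infty$, and a Poisson process when $n\bar F(u)$ stays bounded. Inference on tails rests on these facts, and an error bound of order $\sqrt n$ does not reach them.

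For long memory with light tails, most of what is known at such levels concerns Gaussian sequences. Berman (1964) showed that their maxima behave as under independence if the correlations are $o(1/\log k)$, and Mittal and Ylvisaker (1975) showed that this rate is sharp. Kulik and Soulier (2011) studied the tail empirical process of volatility models driven by a Gaussian long-memory sequence. Extremes of light-tailed non-Gaussian moving averages were treated by Rootzén (1986), Davis and Resnick (1988, 1991) and Klüppelberg and Lindner (2005). These papers require absolutely summable coefficients and proceed through precise tail asymptotics for particular classes of innovations. For long-memory linear processes, Scheffel *et al.* (2025) proved a reduction principle for growing thresholds, in a range where the linear term of the expansion dominates. To our knowledge, neither the higher intermediate levels nor the maximum have been treated for light-tailed non-Gaussian linear processes with long memory.

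We will cover all levels by one method, which needs no asymptotic formula for $\bar F$. Under the three assumptions of Section 2 (polynomial decay, rapid variation and smoothness), we prove that for every $M$,

$$P(X_0>u,\ X_k>u)\le C_M\,\bar F(u)\,[\bar F(u)+k^{-M}],\qquad u\in\mathbb R,\ k\ge1. \tag{1}$$

This inequality takes over the role of the normal comparison lemma, although the correlations may decay like an arbitrarily small power of $k$. It holds because an exceedance is almost always accompanied by a rare event in the last $k$ innovations. Combining this with Wu's martingale projections gives the expansion at all levels. An exchange of pairs of innovations then decides whether exceedances cluster.

Section 2 states the results. Section 3 applies them to tail estimation, and Section 4 gives the proofs.

## 2. Main results

Throughout, $a_0=1$, $\mathrm E\varepsilon_0=0$ and $\mathrm E\varepsilon_0^2=1$. Put $A_k=\sum_{j\ge k}a_j^2$, $\varphi(z)=\mathrm Ee^{iz\varepsilon_0}$ and $\varphi_k(z)=\prod_{j<k}\varphi(a_jz)$. We read $0/0$ as $0$.

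**Assumption 1.** *For some $\alpha\in(0,\frac12)$, $A_k=O(k^{-2\alpha})$.*

**Assumption 2.** *For each $\lambda>1$ and each sign, $P(\pm\varepsilon_0>\lambda x)/P(\pm\varepsilon_0>x)\to0$ as $x\to\infty$.*

**Assumption 3.** *For each $M\in\mathbb N$, $\sup_{k\ge1}\sup_{|z|\le k^M}|z|^M|\varphi_k(z)|<\infty$.*

Assumption 1 holds whenever $a_j=O(j^{-\beta})$ with $\beta>\frac12$. Assumption 2 admits every bounded tail, every tail in the Gumbel domain of attraction, and lattice tails such as the Poisson and the geometric. Assumption 3 holds if $\varphi(z)=O(|z|^{-\delta})$ for some $\delta>0$ and infinitely many $a_j$ are non-zero. For fractional integration it holds with any innovation law; see Lemma 1. It implies that $F$ has bounded derivatives of all orders.

Write $f=F'$ and $c_r(u)=(-1)^r\bar F^{(r)}(u)$. Let $U_{t,0}=1$ and

$$S_n(u;p)=\sum_{t=1}^n\Big[\mathbf 1(X_t>u)-\sum_{r=0}^pc_r(u)U_{t,r}\Big],\qquad U_{t,r}=\sum_{0\le j_1<\dots<j_r}\prod_{s=1}^ra_{j_s}\varepsilon_{t-j_s}. \tag{2}$$

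Up to sign, this is the remainder studied by Wu (2003). His summability condition on the order $p\ge0$ amounts to

$$\sum_{k\ge0}|a_k|\Big[\Big(\sum_{j\ge k}a_j^4\Big)^{1/2}+A_k^{p/2}\Big]<\infty. \tag{3}$$

It holds if $a_j=O(j^{-\beta})$ and $(p+1)(2\beta-1)>1$. Finally, let $I_\tau=\{u:\bar F(u)\le\tau\}$ and $u(\tau)=\inf I_\tau$. Weak convergence of processes refers to the supremum norm.

**Theorem 1.** *Under Assumptions 1–3, inequality (1) holds for every $M$. If (3) also holds, then there is a constant $C$ such that, for all $n\ge1$ and $0<\tau\le1$,*

$$\mathrm E\Big[\sup_{u\in I_\tau}|S_n(u;p)|^2\Big]\le Cn\tau. \tag{4}$$

The lower tail is covered by changing the sign of the innovations. The bound has the same order as for an i.i.d. sample. Thus the $p$ forms which absorb the long memory in the centre do so at every level.

**Theorem 2.** *Under Assumptions 1–3 and (3), $n^{-1/2}S_n(\cdot\,;p)\Rightarrow W$, a continuous centred Gaussian process. Let $w:(0,1)\to(0,\infty)$ be continuous, symmetric about $\frac12$ and non-decreasing on $(0,\frac12]$. Then $n^{-1/2}S_n(u;p)/w(F(u))$, indexed by $\{u:0<F(u)<1\}$, converges weakly to a process vanishing at both ends if and only if*

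$$\int_0^{1/2}t^{-1}\exp\{-c\,w^2(t)/t\}\,\mathrm dt<\infty\quad\text{for all }c>0. \tag{5}$$

Let $b\in(0,\infty]$ be the upper endpoint of the law of $\varepsilon_0$, and let $\pi=P(\varepsilon_0=b)$.

**Theorem 3.** *Let Assumptions 1–3 hold and $\pi=0$. Suppose either that the non-zero $a_j$ are pairwise distinct, or that for some $h>0$ and each sign,*

$$P(\pm\varepsilon_0>x+h)/P(\pm\varepsilon_0>x)\to0,\qquad x\to\infty. \tag{6}$$

(i) *If (3) holds, $\tau=\tau_n\to0$, $n\tau\to\infty$ and $0\le\nu<\frac12$, then, with $\mathbb B$ a standard Brownian motion,*

$$\Big\{\frac{S_n(u(x\tau);p)}{x^\nu\sqrt{n\tau}},\ 0<x\le1\Big\}\Rightarrow\{x^{-\nu}\mathbb B(x),\ 0<x\le1\}. \tag{7}$$

(ii) *The point process $\sum_{t\le n}\delta_{(t/n,\,n\bar F(X_t))}$ converges weakly to a Poisson process of unit intensity on $[0,1]\times[0,\infty)$.*

**Theorem 4.** *Let Assumptions 1–3 hold, let $\pi>0$, and let $a_j$ be non-increasing.*

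(i) *If (3) holds, $\tau\to0$ and $n\tau\to\infty$, then $(n\tau)^{-1/2}S_n(u(\tau);p)\Rightarrow N\big(0,(1+\pi)/(1-\pi)\big)$.*

(ii) *For $\lambda>0$, the point process $\sum_{t\le n}\mathbf 1(X_t>u(\lambda/n))\,\delta_{t/n}$ converges weakly to a compound Poisson process on $[0,1]$. Its clusters have rate $(1-\pi)\lambda$, and have size $i\ge1$ with probability $(1-\pi)\pi^{i-1}$.*

Together the two theorems settle the standard long-memory model for all innovations with rapidly varying tails.

**Corollary 1.** *Let $\sum_ja_jz^j=(1-z)^{-d}$, $0<d<\frac12$. Under Assumption 2 alone,*

$$P\Big(\max_{t\le n}X_t\le u(\lambda/n)\Big)\to e^{-(1-\pi)\lambda},\qquad\lambda>0.$$

So the extremal index (Leadbetter 1983) does not depend on $d$. It is $1$ for centred uniform, Poisson, exponential or lognormal innovations. It is $\frac12$ for symmetric $\pm1$ innovations, even though $F$ is then smooth and has unbounded support.

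Among conditions on the rate of decay of $A_k$, Assumption 1 is the weakest under which Theorem 3(ii) is true.

**Theorem 5.** *Let $r_k>0$ be non-increasing and not $O(k^{-c})$ for any $c>0$, and let the innovations be uniform. There are positive non-increasing coefficients with $A_k\le r_k$, $k\ge1$, such that*

$$\limsup_{n\to\infty}P\Big(\max_{t\le n}X_t\le u(\lambda/n)\Big)=1\quad\text{for every }\lambda>0.$$

This process satisfies Assumptions 2 and 3, condition (6) and $\pi=0$. Since $|\mathrm{cov}(X_0,X_k)|\le(A_0A_k)^{1/2}$, the choice $r_k=\exp(-\sqrt{\log k})$ also satisfies Berman's condition.

*Remark 1.* Under (3), Theorem 2 of Wu (2003) bounds the second moment of the remainder by $n\log^2n$, with a polynomial weight in $u$. Inequality (4) has no logarithm and gains the full factor $\bar F(u)$. On the other hand, Wu needs only finitely many moments, so his theorem is not contained in ours.

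*Remark 2.* Theorem 3(ii) needs some restriction on both tails and ties. Regularly varying tails produce clusters (Davis and Resnick 1985), and so do subexponential tails when the largest coefficient is repeated (Rootzén 1986). The value $1-\pi$ agrees with Chernick's (1981) result for an autoregression with discrete uniform innovations.

*Remark 3.* We use causality throughout and say nothing about two-sided filters. Our results are stated on the quantile scale, and we do not compute the asymptotics of $u(\tau)$.

## 3. Tail estimation

In practice one centres the exceedance count at $n\bar F(u)$, which gives $S_n(u;0)$. The next result determines, on the power scale, how many upper order statistics can be used before long memory is felt.

**Corollary 2.** *Let Assumptions 2 and 3 hold, and let $a_j=j^{-\beta}\ell(j)$, $j\ge1$, where $\frac12<\beta<1$ and $\ell$ is slowly varying. Let $\tau\to0$, $K=n\tau\to\infty$ and $\delta>0$.*

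(i) *If $K=O(n^{2\beta-1-\delta})$ and the hypotheses of Theorem 3 hold, then (7) is true with $S_n(\cdot\,;0)$ in place of $S_n(\cdot\,;p)$.*

(ii) *Let $K\ge n^{2\beta-1+\delta}$, $\sigma_n^2=\mathrm{var}(\sum_{t\le n}X_t)$ and $s_n=\sigma_n\sup_{I_\tau}f$. Then $\sqrt K=o(s_n)$ and*

$$\sup_{u\in I_\tau}\Big|S_n(u;0)-f(u)\sum_{t\le n}X_t\Big|=o_P(s_n).$$

As an example, suppose that we observe the Pareto sequence $\bar F(X_t)^{-\vartheta}$, $\vartheta>0$. Let $\hat\vartheta$ be Hill's estimator based on its $K$ largest values, and let $\hat x$ be the $(K+1)$th smallest of the numbers $\bar F(X_t)/\tau$. Then

$$\hat\vartheta/\vartheta=\hat x+K^{-1}\int_0^{\hat x}S_n(u(x\tau);0)\,\frac{\mathrm dx}x.$$

In case (i), the corollary applied with $2\tau$ gives $\sqrt K(\hat x-1)\Rightarrow-\mathbb B(1)$, jointly with (7). Hence

$$\sqrt K(\hat\vartheta/\vartheta-1)\Rightarrow\int_0^1\mathbb B(x)\frac{\mathrm dx}x-\mathbb B(1),$$

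which is standard normal, as for independent data.

## 4. Proofs

Let $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$ and $\mathcal P_t\xi=\mathrm E(\xi|\mathcal F_t)-\mathrm E(\xi|\mathcal F_{t-1})$. Write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|=\|\cdot\|_2$. The positive constants $C$ and $c$ may depend on the process and on exponents such as $M$, but not on $n$, $k$, $u$ or $\tau$. Put

$$X_0=V_k+Y_k,\qquad V_k=\sum_{j<k}a_j\varepsilon_{-j},\qquad d_k=k^{-\alpha/2}.$$

Iterating Assumption 2 with $\lambda=2$ gives, for every $M$,

$$P(\pm\varepsilon_0>\lambda x)\le C\lambda^{-M}P(\pm\varepsilon_0>x),\qquad\lambda,x\ge1. \tag{8}$$

In particular, all moments are finite. By Rosenthal's inequality and Assumption 1,

$$\|Y_k\|_q\le CA_k^{1/2},\qquad\sup_{l\ge k}P(|Y_l|\ge d_k)\le Ck^{-M}. \tag{9}$$

For a centred square-integrable sequence $\xi_t=g(\varepsilon_t,\varepsilon_{t-1},\dots)$, orthogonality gives

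$$\Big\|\sum_{t\le n}\xi_t\Big\|\le\sqrt n\sum_{k\ge0}\|\mathcal P_{-k}\xi_0\|. \tag{10}$$

If this series converges, the central limit theorem holds, with convergence of variances (Hannan 1973; see also Lemma 3 of Wu 2003).

**Lemma 1.** *Assumption 3 holds in each of the following cases.*

(i) *$\varphi(z)=O(|z|^{-\delta})$ for some $\delta>0$, and infinitely many $a_j$ are non-zero.*

(ii) *For some $\beta>0$ and each $r\ge1$, the $r$th differences satisfy $|\Delta^ra_j|\asymp j^{-\beta-r}$ as $j\to\infty$.*

*Proof.* For (i), retain more than $M/\delta$ non-trivial factors of $\varphi_k$.

For (ii) we use subadditivity, in the manner of Halász (1977). The function

$$\psi(s)=(1-|\varphi(s)|^2)^{1/2}=2^{-1/2}\|e^{is(\varepsilon_1-\varepsilon_0)}-1\|$$

is even and subadditive, and $\psi(s)\ge|s|/2$ on some interval $|s|\le s_0$. Hence

$$-2\log|\varphi_k(z)|\ge\sum_{j<k}\psi^2(za_j)\ge c\sum_{j<k-M}\psi^2(z\Delta^Ma_j).$$

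Let $N$ be a large constant multiple of $|z|^{1/(\beta+M)}$. If $|z|$ is large and at most $k^M$, then $2N<k-M$, and $c\le|z\Delta^Ma_j|\le s_0$ for $N\le j\le2N$. So $|\varphi_k(z)|\le e^{-cN}$. □

Assumptions 1–3 are in force in Lemmas 2–10.

**Lemma 2.** *For $r\ge0$, $0<\eta<1$, $M\ge1$ and $d\ge0$,*

$$|c_r(u)|+\int_u^\infty|c_r'(v)|\,\mathrm dv\le C\bar F(u)^{1-\eta},\qquad\bar F(u-d)\le C[\bar F(u)+d^M].$$

*Proof.* The Landau–Kolmogorov inequality on a half-line states that $\|g^{(r)}\|_\infty\le C\|g\|_\infty^{1-r/N}\|g^{(N)}\|_\infty^{r/N}$ for $r<N$. Apply it, with $N$ large, to $\bar F$ on $[u,\infty)$ and to $F$ on $(-\infty,u]$. This gives $|F^{(r)}|\le C(F\bar F)^{1-\eta/2}$ for $r\ge1$. The first claim follows because $(F\bar F)^{\eta/2}$ is integrable. The case $r=1$ shows that $\bar F^{1/M}$ is Lipschitz, which gives the second. □

The next lemma says that, during an exceedance, a large innovation is unlikely to sit at a small coefficient while a larger coefficient is left unused. Let $\mathcal I$ consist of the index $0$ and, if there is one, an index with a negative coefficient. Define the events

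$$L_k=\Big\{\max_{i\in\mathcal I}|\varepsilon_{-i}|<k^{\alpha/4}\Big\},\qquad B_k=\{a_j\varepsilon_{-j}>d_k\text{ for some }j\ge k\}.$$

**Lemma 3.** (i) *Let $a_i$ and $a_j$, $i\ne j$, be non-zero with common sign $\sigma$. If $|a_i|>|a_j|$, or if (6) holds, then for each $x>0$,*

$$\lim_{y\to\infty}\sup_uP(\sigma\varepsilon_{-i}\le x,\ \sigma\varepsilon_{-j}>y\mid X_0>u)=0.$$

(ii) *For every $M$, $P(X_0>u,\ L_k\cap B_k)\le Ck^{-M}\bar F(u)$.*

*Proof.* Let $G(v)=P(\sigma\varepsilon_0>v)$, $e_l=\sigma\varepsilon_{-l}$ and $\rho=a_j/a_i$. Condition on all innovations other than $e_i$ and $e_j$. Then $\{X_0>u\}$ takes the form $\{e_i+\rho e_j>z\}$. With $v=\max\{y,(z-x)/\rho\}$,

$$P(e_i+\rho e_j>z,\ e_i\le x,\ e_j>y)\le G(v).$$

Since $z\le x+\rho v$, we also have $P(e_i+\rho e_j>z)\ge G(s)G(x+\rho(v-s))$ for every $s$. Therefore

$$P(e_i\le x,\ e_j>y\mid X_0>u)\le\sup_{v\ge y}\ \inf_s\ \frac{G(v)}{G(s)\,G(x+\rho(v-s))}. \tag{11}$$

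Note that $G(0)>0$. For (i), take $s=0$ if $\rho<1$, and $s=v-h$ under (6).

For (ii) we may suppose that $k$ is large. For $j\ge k$ with $a_j\ne0$, choose $i\in\mathcal I$ with $a_ia_j>0$. Take $x=k^{\alpha/4}$, $y=d_k/|a_j|$ and $s=0$. Since $|a_j|\le Cj^{-\alpha}$, we have $1\le x+\rho v\le Cj^{-\alpha/4}v$ for $v\ge y$. By (8), the right side of (11) is at most $Cj^{-M-1}$. Sum over $j\ge k$. □

**Lemma 4.** *For every $M$, all large $k$ and all $y\ge0$,*

$$P(Y_k>y+3d_k,\ B_k^c)\le Ck^{-M}P(Y_k>y).$$

*Proof.* We use the first-passage argument of Hoffmann-Jørgensen (1974). Let $N$ be the first $l\ge k$ with $\sum_{j=k}^la_j\varepsilon_{-j}>y+d_k$. On $B_k^c$ the sum stopped at $N$ is at most $y+2d_k$. The event on the left therefore implies $N<\infty$ and $Y_{N+1}>d_k$. By independence and (9), its probability is at most $Ck^{-M}P(N<\infty)$. For large $k$, the same reasoning gives

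$$P(Y_k>y)\ge P(N<\infty,\ Y_{N+1}>-d_k)\ge\tfrac12P(N<\infty).\qquad\square$$

**Lemma 5.** *For every $M$, $u$ and $k\ge1$ there is an event $D\in\sigma(\varepsilon_{1-k},\dots,\varepsilon_0)$ such that*

$$P(D)\le C[\bar F(u)+k^{-M}],\qquad P(X_0>u,\ D^c)\le Ck^{-M}\bar F(u).$$

*Consequently (1) holds, and*

$$\|P(X_0>u|\mathcal F_{-k})\|^2\le C\bar F(u)[\bar F(u)+k^{-M}]. \tag{12}$$

*Proof.* For bounded $k$ let $D$ be the sure event. For large $k$ write $d=d_k$, choose $s\le u$ with $\bar F(s)=\max\{\bar F(u),k^{-M}\}$, and set

$$D=\{V_k>s-4d\}\cup L_k^c.$$

Then $P(D)\le\bar F(s-5d)+P(|Y_k|\ge d)+P(L_k^c)$. Lemma 2, (9) and Markov's inequality give the first bound.

Put $y=u-s+d$. By (9), $P(V_k>s-d)\ge\bar F(s)-P(Y_k\ge d)\ge\frac12k^{-M}$. Hence

$$\bar F(u)\ge P(V_k>s-d)\,P(Y_k>y)\ge\tfrac12k^{-M}P(Y_k>y).$$

On $\{X_0>u\}\cap D^c$, the event $L_k$ occurs and $Y_k>y+3d$. The second bound now follows from Lemma 3(ii) and from Lemma 4 with exponent $2M$.

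Since $D$ is independent of $\mathcal F_{-k}$, any $\mathcal F_{-k}$-measurable $\xi$ with values in $[0,1]$ satisfies

$$\mathrm E[\xi\mathbf 1(X_0>u)]\le P(D)\,\mathrm E\xi+P(X_0>u,\ D^c).$$

Take $\xi=\mathbf 1(X_{-k}>u)$ for (1), and $\xi=P(X_0>u|\mathcal F_{-k})$ for (12). □

Lemma 5 controls the large lags. We now turn to a fixed lag.

**Lemma 6.** *Fix $k\ge1$ and let $\bar F(u)\downarrow0$. Under the hypotheses of Theorem 3, $P(X_k>u\mid X_0>u)\to0$. Under those of Theorem 4, the symmetric difference of $\{X_k>u\}$ and $\{\varepsilon_1=\dots=\varepsilon_k=b\}$ has conditional probability tending to $0$, given $X_0>u$.*

*Proof.* Let $\mu$ be any subsequential limit, on the compact space $[-\infty,\infty]^{\mathbb Z}$, of the law of $(\varepsilon_t)$ given $X_0>u$. Put $\Lambda^\pm=\{t:\varepsilon_t=\pm\infty\}$, and set $a_j=0$ for $j<0$.

*Step 1. Under $\mu$, almost surely on $\{\Lambda^+=\Lambda^-=\emptyset\}$, we have $\varepsilon_{-j}=b$ whenever $a_j>0$.*

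If $F$ has a finite upper endpoint $x^*$, this follows from $X_0\le x^*-a_j(b-\varepsilon_{-j})$. Otherwise $u\to\infty$. Fix $x<x'<b$, take $m>j$ so large that $3d_m\le a_j(x'-x)$, and let $V=V_m-a_j\varepsilon_{-j}$. When $y=u-V-a_jx'\ge0$, Lemma 4 gives

$$P(X_0>u,\ \varepsilon_{-j}<x,\ B_m^c\mid V)\le\frac Cm\,P(Y_m>y\mid V)\le\frac{C\,P(X_0>u\mid V)}{m\,P(\varepsilon_0>x')}.$$

For fixed $N$, the condition $y\ge0$ eventually holds throughout the open set

$$\{\varepsilon_{-j}<x\}\cap L_m\cap\Big\{\max_{0\le l<m}|\varepsilon_{-l}|<N\Big\}.$$

Together with Lemma 3(ii), this shows that the set has $\mu$-measure $O(1/m)$, uniformly in $N$. Let $N\to\infty$, then $m\to\infty$, and then $x\uparrow b$.

*Step 2. The possible values of $\Lambda^\pm$.*

If $a_{-t}\le0$, the indicator of $\{X_0>u\}$ is non-increasing in $\varepsilon_t$, so $P(\varepsilon_t>y\mid X_0>u)\le P(\varepsilon_0>y)$. Thus $\Lambda^+\subset\{t:a_{-t}>0\}$ almost surely under $\mu$. Likewise $\Lambda^-\subset\{t:a_{-t}<0\}$.

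By Lemma 3(i), almost surely, $t\in\Lambda^+$ and $a_{-s}>a_{-t}$ imply $s\in\Lambda^+$. Under (6) it is enough that $a_{-s}>0$. Recall that $a_j\to0$. Under either alternative of Theorem 3, it follows that $\Lambda^+$ belongs to a deterministic family containing at most one set of each cardinality $0,1,\dots,\infty$. The same is true of $\Lambda^-$.

*Step 3. The case of Theorem 3.*

Suppose that $P(X_k>u\mid X_0>u)\ge c>0$ along a sequence. Pass to a subsequence on which $\mu$ exists and the law given $\{X_0>u,X_k>u\}$ has a limit $\mu'$. Then $c\mu'$ is dominated both by $\mu$ and by its shift through $k$.

Under $\mu'$, the sets $\Lambda^+$ and $\Lambda^+-k$ both belong to the family of Step 2 and have equal cardinality, so they coincide. As $\Lambda^+$ is bounded above, it is empty. So is $\Lambda^-$. Step 1, applied to the shifted measure, gives $\mu'(\varepsilon_k=b)=1$. But $\varepsilon_k$ is independent of $X_0$, so $\mu(\varepsilon_k=b)=\pi=0$. This is a contradiction.

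*Step 4. The case of Theorem 4.*

All $a_j$ are positive, since otherwise $F$ would have an atom. As $b<\infty$, the inclusions in Step 2 show that $\Lambda^\pm=\emptyset$. By Step 1, $\varepsilon_{-j}\to b$ in conditional probability for each $j\ge0$. By monotonicity,

$$P(b-\delta<\varepsilon_{-j}<b\mid X_0>u)\le P(b-\delta<\varepsilon_0<b)/\pi.$$

Letting $\delta\downarrow0$ gives $P(X_0>u,\ \varepsilon_{-j}\ne b)=o(\bar F(u))$. So, outside an event of probability $o(\bar F(u))$, $X_k>u$ forces $\varepsilon_1=\dots=\varepsilon_k=b$. Conversely,

$$X_{t+1}-X_t=\sum_{j\ge0}(a_j-a_{j+1})(\varepsilon_{t+1}-\varepsilon_{t-j})$$

is non-negative when $\varepsilon_{t+1}=b$. □

We next expand to a high order in Appell polynomials (Surgailis 1982; Avram and Taqqu 1987). For a random variable $Y$ with all moments, define $Q_r^Y$ by the formal series $\sum_rz^rQ_r^Y(y)=e^{zy}/\mathrm Ee^{zY}$. Comparison of coefficients shows that a polynomial $g$ of degree at most $R$ satisfies

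$$g(y)=\sum_{r=0}^R\mathrm E[g^{(r)}(Y)]\,Q_r^Y(y). \tag{13}$$

Let $H_{t,r}=Q_r^{X_0}(X_t)$. The series factorizes over independent summands, and $\mathrm EQ_r^Y(Y)=0$ for $r\ge1$. Using also homogeneity and (9), we get

$$H_r^{(k)}:=\mathrm E(H_{0,r}|\mathcal F_{-k})=Q_r^{Y_k}(Y_k),\qquad\|H_r^{(k)}\|_q\le CA_k^{r/2}. \tag{14}$$

From now on $\eta=\alpha/2$, so that $\eta<\frac14$.

**Lemma 7.** *Let $r\ge1$. Uniformly in $k\ge0$,*

$$\Big\|\sum_{t\le n}\mathrm E(H_{t,r}|\mathcal F_{t-k})\Big\|+\Big\|\sum_{t\le n}U_{t,r}\Big\|\le Cn^{1-\eta}. \tag{15}$$

*Under (3), the series in (10) converges for $\xi_t=H_{t,r}-U_{t,r}\mathbf 1(r\le p)$.*

*Proof.* Both sequences in (15) are centred and have covariances $O(A_l^{1/2})=O(l^{-\alpha})$ at lag $l$. This proves (15).

By factorization,

$$\mathcal P_{-k}H_{0,r}=\sum_{i=1}^ra_k^i\,Q_i^{\varepsilon_0}(\varepsilon_{-k})\,H_{r-i}^{(k+1)}.$$

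Its norm is at most $C|a_k|A_k^{(r-1)/2}$, which settles $r>p$. For the other $r$, let $D_r^{(k)}=\mathrm E(H_{0,r}-U_{0,r}|\mathcal F_{-k})$, so that $D_0^{(k)}=0$. Since $\mathcal P_{-k}U_{0,r}=a_k\varepsilon_{-k}\mathrm E(U_{0,r-1}|\mathcal F_{-k-1})$,

$$\|\mathcal P_{-k}(H_{0,r}-U_{0,r})\|\le|a_k|\,\|D_{r-1}^{(k+1)}\|+Ca_k^2.$$

Orthogonality and induction on $r$ give $\|D_r^{(k)}\|^2\le C\sum_{j\ge k}a_j^4$. So the last display is summable by (3). □

**Lemma 8.** *Let $Z_t(u)=\mathbf 1(X_t>u)-\sum_{r=0}^Rc_r(u)H_{t,r}$. If $R$ is large enough, then*

$$\|\mathrm E(Z_0(u)|\mathcal F_{-k})\|\le C\bar F(u)^{1/2}(1+k)^{-10},\qquad k\ge0. \tag{16}$$

*Proof.* The case $k=0$ follows from Lemma 2. For $k\ge1$, let $G(y)=P(V_k+y>u)$, so that $P(X_0>u|\mathcal F_{-k})=G(Y_k)$. Suppose that $\alpha R\ge30$, and put $N=R+2>60$. Take an independent integrable variable $\Theta$ whose characteristic function vanishes outside $[-1,1]$, and set

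$$\tilde G(y)=P(V_k+k^{-N}\Theta+y>u).$$

By Fourier inversion and Assumption 3, the first $R+1$ derivatives of $\tilde G$ are bounded uniformly in $k$ and $u$. Splitting according to whether $|\Theta|\le k^{N/2}$ then gives $\|G-\tilde G\|_\infty\le Ck^{-N/2}$. Also,

$$\mathrm E\tilde G^{(r)}(Y_k)=\mathrm Ec_r(u-k^{-N}\Theta)=c_r(u)+O(k^{-N}),\qquad r\le R.$$

Let $g$ be the Taylor polynomial of $\tilde G$ at $0$ of degree $R$. Then $|\tilde G^{(r)}(y)-g^{(r)}(y)|\le C|y|^{R+1-r}$. By (13), (14) and (9), the left side of (16) is at most $C(A_k^{(R+1)/2}+k^{-N/2})\le Ck^{-30}$.

By (12) and Lemma 2, it is also at most $C[\bar F(u)^{1/2}k^{-10}+\bar F(u)^{3/4}]$. The lemma follows, since $\min\{\bar F^{3/4},k^{-30}\}\le\bar F^{1/2}k^{-10}$. □

Fix such an $R\ge p$ and put $T_n(u)=\sum_{t\le n}Z_t(u)$. Then

$$S_n(u;p)=T_n(u)+\sum_{r=1}^Rc_r(u)\Gamma_{n,r},\qquad\Gamma_{n,r}=\sum_{t\le n}[H_{t,r}-U_{t,r}\mathbf 1(r\le p)]. \tag{17}$$

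Write $K=n\tau$. Under (3), Lemmas 2 and 7 give

$$\Big\|\sup_{u\in I_\tau}|S_n(u;p)-T_n(u)|\Big\|\le C\tau^{1/4}\sqrt K. \tag{18}$$

For $J=(u,v]\subset I_\tau$ write $Z_t(J)=Z_t(u)-Z_t(v)$, where $Z_t(\pm\infty)=0$. Define $T_n(J)$ and $c_r(J)$ in the same way. By (10) and (16),

$$\|T_n(J)\|\le C\sqrt n\sum_{k\ge0}\min\{\|Z_0(J)\|,\sqrt\tau(1+k)^{-10}\}\le C\sqrt K\big(\|Z_0(J)\|/\sqrt\tau\big)^{9/10}. \tag{19}$$

By Lemma 2, the measure with density $\tau^{-1}f+\tau^{\eta-1}\sum_{r=1}^R|c_r'|$ on $I_\tau$ has mass at most $C$. Let $\Pi_i$, $i\ge0$, be nested partitions of $I_\tau$ into $2^i$ intervals of equal mass. For $J\in\Pi_i$,

$$\int_Jf\le C\tau2^{-i},\qquad\sum_{r=1}^R\int_J|c_r'|\le C\tau^{1-\eta}2^{-i},\qquad\|Z_0(J)\|^2\le C\tau2^{-i}. \tag{20}$$

**Lemma 9.** *Let $\omega_i$ be the largest oscillation of $T_n$ on the closure of a cell of $\Pi_i$, and let $i^*=\max\{0,\lfloor\frac23\log_2K\rfloor\}$. Then $\|\omega_i\|\le C2^{-i/16}\sqrt K$ for $0\le i\le i^*$.*

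*Proof.* Let $J\in\Pi_i$. Write $T_n(J)=\sum_{k\ge0}M_k(J)$, where $M_k(J)=\sum_{t\le n}\mathcal P_{t-k}Z_t(J)$ is a sum of martingale differences. By (16),

$$\|M_k(J)\|\le C\sqrt K(1+k)^{-10}. \tag{21}$$

Let $q_{t,k}=P(X_t\in J|\mathcal F_{t-k})$. Then

$$\sum_{t\le n}q_{t,k}=\sum_{l\ge k}M_l(J)+\sum_{r=0}^Rc_r(J)\sum_{t\le n}\mathrm E(H_{t,r}|\mathcal F_{t-k}).$$By (15), (20), (21) and $K^{1-\eta}\le K+\sqrt K$, this sum has norm at most $C(\sqrt K+2^{-i}K)$. Now $[\mathcal P_{t-k}\mathbf 1(X_t\in J)]^2\le q_{t,k}+q_{t,k+1}$. Burkholder's inequality therefore gives

$$\|M_k(J)\|_4^2\le C\Big\|\sum_{t\le n}(q_{t,k}+q_{t,k+1})\Big\|+Cn\sum_{r=1}^Rc_r^2(J)\le C(\sqrt K+2^{-i}K).$$

For $1\le i\le i^*$, this is at most $C2^{-3i/4}K$. Bound the maximum over the $2^i$ cells either in $L^4$ or, by (21), in $L^2$. We obtain

$$\Big\|\max_{J\in\Pi_i}|T_n(J)|\Big\|\le C\sqrt K\sum_{k\ge0}\min\{2^{-i/8},2^{i/2}(1+k)^{-10}\}\le C2^{-i/16}\sqrt K. \tag{22}$$

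The final bound also holds for $i=0$, by (21).

The number of observations in an interval increases with the interval. So for $J'\subset J\in\Pi_{i^*}$,

$$|T_n(J')|\le|T_n(J)|+2\sum_{r=0}^R\Big|\sum_{t\le n}H_{t,r}\Big|\int_J|c_r'|.$$

The maximum over $J$ of the last term has norm at most $C2^{-i^*}(K+K^{1-\eta})\le C2^{-i^*/4}\sqrt K$. This proves the lemma for $i=i^*$. For smaller $i$, use (22) and

$$\omega_i\le2\omega_{i^*}+2\sum_{l=i}^{i^*}\max_{J\in\Pi_l}|T_n(J)|.\qquad\square$$

For $\tau\le\frac12$, let $m=\lceil\tau^{-1/10}\rceil$ and $\mathcal G_t=\sigma(\varepsilon_{t-m+1},\dots,\varepsilon_t)$. Divide $\{1,\dots,n\}$ into *blocks* of length $m^2$, each followed by a gap of length $m$, with a final piece of length less than $m^2+m$. Denote the $L^1$ Wasserstein distance by $d_W$.

**Lemma 10.** *There is a $\gamma\in(0,1)$ with the following properties.*

(i) *For $u\in I_\tau$, $\mathrm E|\mathbf 1(X_0>u)-P(X_0>u|\mathcal G_0)|\le C\tau^{1+\gamma}$.*

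(ii) *Let $T=K^{-1/2}\sum_lb_lT_n(u_l)$ be a finite sum with $u_l\in I_\tau$ and $\sum|b_l|\le2$. If $K\ge1$ and $\delta=\max\{\tau,1/K\}$, then $d_W(T,N(0,\|T\|^2))\le C\delta^\gamma$.*

*Proof.* Replace $Y_m$ in $X_0$ by an independent copy to obtain $X_0'$. The expectation in (i) is at most

$$2P(X_0>u\ge X_0')\le2P(u<X_0\le u+2d_m)+4P(|Y_m|\ge d_m).$$

Here $d_m\le\tau^{\alpha/20}$, and $f\le C\tau^{1-\alpha/40}$ on $I_\tau$ by Lemma 2. With (9), this proves (i).

For (ii), let $\xi_t=\sum_lb_lZ_t(u_l)$ and $\xi_t'=\mathrm E(\xi_t|\mathcal G_t)$. Conditional expectations given sets of innovations commute, so

$$\|\mathrm E(\xi_0'|\mathcal F_{-k})\|\le C\sqrt\tau(1+k)^{-10}.$$

By (i) and Lemma 2, $\|\xi_0-\xi_0'\|\le C\tau^{1/2+c}$. As in (19), $\|\sum_{t\le n}(\xi_t-\xi_t')\|\le C\tau^{9c/10}\sqrt K$. Any $l$ consecutive terms $\xi_t'$ have a sum of variance at most $Cl\tau$, and the sums over different gaps are independent. Removing the gaps and the final piece therefore costs at most $CK(1/m+m^2\tau)$ in squared norm.

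The block sums $\Sigma_j$ of $\xi_t'$ are independent and centred. To bound their third moments, let $\zeta_t=P(X_t>u(\tau)|\mathcal G_t)$. By (12),

$$\mathrm E\zeta_0\zeta_k\le\|\zeta_0\|\,\|\mathrm E(\zeta_k|\mathcal F_0)\|\le C\tau[\sqrt\tau+(1+k)^{-3}].$$

Since $0\le\zeta_t\le1$,

$$\mathrm E\Big(\sum_{t\le m^2}\zeta_t\Big)^3\le6m^2\sum_{0\le k<m^2}(k+1)\,\mathrm E\zeta_0\zeta_k\le Cm^2\tau.$$

The Appell terms contribute at most $Cm^2\tau^{3/4}$ to $\|\Sigma_j\|_3$. Hence $\mathrm E|\Sigma_j|^3\le Cm^2\tau$ and $\sum_j\mathrm E|\Sigma_j|^3\le CK$.

Let $s^2=\sum_j\mathrm E\Sigma_j^2$. The $L^1$ Berry–Esseen inequality (Chen *et al.* 2011, Chapter 4) states that

$$d_W\Big(\sum_j\Sigma_j,\ N(0,s^2)\Big)\le Cs^{-2}\sum_j\mathrm E|\Sigma_j|^3.$$

This distance is also at most $2s$, and so it is at most $CK^{1/3}$. Divide by $\sqrt K$, add the approximation errors, and decrease $\gamma$ if necessary. □

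*Proof of Theorem 1.* Inequality (1) is part of Lemma 5. Since $\sup_{I_\tau}|T_n|\le\omega_0$, inequality (4) follows from Lemma 9 and (18). □

*Proof of Theorem 2.* By Lemmas 7 and 8 and the central limit theorem quoted after (10), the finite-dimensional distributions of $n^{-1/2}(T_n,\Gamma_{n,1},\dots,\Gamma_{n,R})$ converge to those of a Gaussian family $(W_0,\Gamma_1,\dots,\Gamma_R)$. For $\tau=1$ the partitions $\Pi_i$ do not depend on $n$. Lemma 9 then gives asymptotic tightness and continuity of the limit. By (17), the first assertion holds with $W=W_0+\sum_rc_r\Gamma_r$.

Put $\lambda_i=2^{i/2}w(2^{-i})$. By monotonicity, (5) is equivalent to $\sum_ie^{-c\lambda_i^2}<\infty$ for all $c>0$.

*Sufficiency.* Let $\tau\le\frac12$, $K\ge1$ and $\delta=\max\{\tau,1/K\}$. We claim that

$$P\Big(\sup_{I_\tau}|S_n(\cdot\,;p)|>\lambda\sqrt K\Big)\le Ce^{-c\lambda^2}+C\delta^c,\qquad\lambda\ge1. \tag{23}$$

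Choose $i$ with $2^i\le\delta^{-\gamma/4}<2^{i+1}$, so that $i\le i^*$. By Lemma 9 and (18), the sum of $\omega_i$ and $\sup_{I_\tau}|S_n-T_n|$ exceeds $\sqrt K/2$ with probability at most $C\delta^c$. For $J\in\Pi_l$, (19), (20) and Lemma 10(ii) give

$$P\big(|T_n(J)|>\lambda2^{-l/4}\sqrt K/20\big)\le2\exp(-c\lambda^22^{2l/5})+C\delta^\gamma2^{l/4}.$$

The value of $T_n$ at an endpoint of a cell of $\Pi_i$ is a sum of at most one increment from each $\Pi_l$, $l\le i$. Since $\sum_{l\ge0}2^{-l/4}<10$, summing these probabilities over $J$ and $l\le i$ proves (23).

Fix $\epsilon>0$, a large $i_0$ and $N\ge1$. Apply (23) with $\tau=2^{-i}$ and $\lambda=\epsilon\lambda_{i+1}/\sqrt2$, for all $i\ge i_0$ with $n2^{-i}\ge N$. This yields

$$P\Big(\sup_{N/n\le\bar F(u)\le2^{-i_0}}\frac{|S_n(u;p)|}{\sqrt n\,w(\bar F(u))}>\epsilon\Big)\le C\sum_{i>i_0}e^{-c\epsilon^2\lambda_i^2}+C2^{-ci_0}+CN^{-c}.$$

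It remains to treat the levels with $n\bar F(u)\le N$. As $w(t)/\sqrt t\to\infty$ when $t\downarrow0$, it is enough that the supremum of $|S_n(u;p)|/\sqrt{n\bar F(u)}$ over these levels be $O_P(1)$. For $n\bar F(u)\ge\epsilon'$ this follows from (4). With probability at least $1-\epsilon'$, none of the higher levels is exceeded. On that event, Lemma 2 and (15) give $|S_n(u;p)|\le O_P(1)[n\bar F(u)]^{1-\eta}$ at all of them, which suffices.

Let $n\to\infty$ and then $N,i_0\to\infty$. The upper tail is thus negligible, and so is the lower tail by symmetry. The weighted limit theorem now follows from the unweighted one.

*Necessity.* Let $\bar F(u)=\tau\ge\tau'=\bar F(v)>0$. By (16) and Hölder's inequality with exponents $4$ and $4/3$,

$$|\mathrm EZ_0(u)Z_k(v)|\le C\sqrt{\tau\tau'}\,\min\{(1+|k|)^{-10},(\tau'/\tau)^{1/4}\}. \tag{24}$$

Also, uniformly in $u,v\in I_\tau$ and $k$, Lemma 2 gives

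$$\mathrm EZ_0(u)Z_k(v)=P(X_0>u,\ X_k>v)+O(\tau^{5/4}). \tag{25}$$

The covariance of $W_0$ is $\sum_{k\in\mathbb Z}\mathrm EZ_0(u)Z_k(v)$. So the variables $N_i=2^{i/2}W_0(u(2^{-i}))$ satisfy

$$\liminf_{i\to\infty}\mathrm EN_i^2\ge1,\qquad|\mathrm EN_iN_j|\le C2^{-|i-j|/8}.$$

On the tail of each residue class modulo a large fixed integer, their covariance matrix therefore dominates half the identity.

Suppose that the weighted process has a limit vanishing at the ends. Since $2^{i/2}c_r(u(2^{-i}))\to0$, for each $\epsilon>0$ we have $|N_i|\le\epsilon(\lambda_i+1)$ eventually, almost surely. By Anderson's (1955) inequality, reducing the covariance of a centred Gaussian vector increases the probability of every symmetric convex set. Applying this in each residue class, we obtain

$$\sum_iP\big(|N(0,\tfrac12)|>\epsilon(\lambda_i+1)\big)<\infty.$$

Thus $\sum_ie^{-4\epsilon^2\lambda_i^2}<\infty$ for every $\epsilon>0$, which is (5). □

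*Proof of Theorems 3(i) and 4(i).* By (18) we may replace $S_n$ by $T_n$. By (24), (25), Lemma 6 and dominated convergence,

$$K^{-1}\mathrm E[T_n(u(x\tau))\,T_n(u(y\tau))]\to\min(x,y)$$

in Theorem 3, while $K^{-1}\|T_n(u(\tau))\|^2\to\sum_{k\in\mathbb Z}\pi^{|k|}$ in Theorem 4. Lemma 10(ii) gives convergence of the finite-dimensional distributions. This proves Theorem 4(i).

For tightness, consider intervals $J\subset I_\tau$ of $F$-measure at most $\epsilon\tau$. Up to an error $2\omega_i$, the increment $T_n(J)$ is zero or equals the increment over a subinterval of $J$ which is a union of cells of $\Pi_i$. There are at most $4^i$ such subintervals. By (19), each of their increments has norm at most $C\sqrt K(\epsilon+\sqrt\tau)^{9/20}$. Let $n\to\infty$, then $\epsilon\to0$, and then $i\to\infty$, using Lemma 9. This proves (7) for $\nu=0$.

For $0<\nu<\frac12$, (4) gives

$$K^{-1}\mathrm E\sup_{x\le2^{-j}}x^{-2\nu}|S_n(u(x\tau);p)|^2\le C\sum_{i\ge j}2^{-(1-2\nu)i},$$

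which tends to $0$ as $j\to\infty$. □

*Proof of Theorems 3(ii) and 4(ii).* We compute Laplace functionals by the usual blocking argument; compare Basrak and Segers (2009). Let $g\ge0$ be a step function on $[0,1]\times[0,\infty)$ which vanishes for $x\ge\lambda$. Put $\tau=\lambda/n$ and $g_t=g(t/n,n\bar F(X_t))$.

By Lemma 10(i), $\sum_{t\le n}\mathrm E|g_t-\mathrm E(g_t|\mathcal G_t)|\to0$. The expected number of exceedances of $u(\tau)$ outside the blocks also tends to $0$. Hence, with $B$ ranging over the blocks,

$$\mathrm Ee^{-\sum_tg_t}=\prod_B\mathrm Ee^{-\sum_{t\in B}g_t}+o(1)=\exp\Big\{-\sum_B\mathrm E\big[1-e^{-\sum_{t\in B}g_t}\big]\Big\}+o(1).$$

Use the identity

$$1-e^{-\sum_{t\in B}g_t}=\sum_{t\in B}(1-e^{-g_t})\,e^{-\sum_{s\in B,\,s>t}g_s}.$$

For fixed $N$, inequality (1) with $M=2$ shows that the sum over $B$ equals

$$\sum_{t\le n}\mathrm E\big[(1-e^{-g_t})\,e^{-(g_{t+1}+\dots+g_{t+N})}\big]+O(1/N)+o(1). \tag{26}$$

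Let $n\to\infty$ and then $N\to\infty$, and apply Lemma 6. In Theorem 3, (26) tends to $\iint(1-e^{-g})$, because $\bar F(X_t)$ is uniform. In Theorem 4, take $g(s,x)=g(s)\mathbf 1(x<\lambda)$. Then (26) tends to

$$\lambda\int_0^1(1-e^{-g(s)})\sum_{i\ge0}(1-\pi)\pi^ie^{-ig(s)}\,\mathrm ds=(1-\pi)\lambda\int_0^1\Big[1-\frac{(1-\pi)e^{-g(s)}}{1-\pi e^{-g(s)}}\Big]\mathrm ds.$$

These are the Laplace exponents of the stated limits. □

*Proof of Corollary 1.* The coefficients are strictly decreasing and of order $j^{d-1}$, so Assumption 1 holds. Up to a shift of the index, their $r$th differences are the coefficients of $(1-z)^{r-d}$, whose absolute values have order $j^{d-r-1}$. Lemma 1(ii) gives Assumption 3. Apply Theorem 3(ii) if $\pi=0$, and Theorem 4(ii) otherwise. □

*Proof of Theorem 5.* We choose integers $1=k_0<k_1<\cdots$ recursively, and put

$$\rho_i=k_i^{-1/(4k_{i-1})},\qquad n_i=\lfloor\sqrt{k_i}\rfloor,\qquad a_j=\rho_i/\sqrt{k_i}\quad(k_{i-1}\le j<k_i).$$

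Let $v_i$ be the upper endpoint of the law of $V_{k_{i-1}}$. For small $\rho$,

$$P(V_{k_{i-1}}>v_i-\rho)\ge\kappa_i\rho^{k_{i-1}},$$

where $\kappa_i>0$ depends only on earlier choices. By the hypothesis on $r_k$, we can take $k_i\ge2k_{i-1}$ so that, with $\rho_0=1$,

$$\rho_i\le\rho_{i-1}/2,\qquad2\rho_i^2\le r_{k_i},\qquad n_iP(V_{k_{i-1}}>v_i-\rho_i)\ge i.$$

Then $a_j$ is non-increasing, and $A_k\le2\rho_i^2\le r_k$ for $k_{i-1}\le k<k_i$.

Let $\xi_t=\sum_{j\ge k_{i-1}}a_j\varepsilon_{t-j}$. The variance of $\xi_0/\rho_i$ lies in $[\frac12,2]$, and its largest coefficient tends to $0$. By Lindeberg's theorem, $\liminf_iP(\xi_0>(x+1)\rho_i)>0$ for each $x>0$. Hence $n_i\bar F(v_i+x\rho_i)\to\infty$, and $u(\lambda/n_i)\ge v_i+x\rho_i$ for large $i$.

On the other hand, monotonicity of the coefficients gives $\|\xi_1-\xi_0\|^2\le2\rho_i^2/k_i$. Therefore

$$\Big\|\max_{t\le n_i}|\xi_t|\Big\|\le\|\xi_0\|+n_i\|\xi_1-\xi_0\|\le3\rho_i.$$

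Since $X_t\le v_i+\xi_t$, we get $\limsup_iP(\max_{t\le n_i}X_t>u(\lambda/n_i))\le9/x^2$. Let $x\to\infty$. □

*Proof of Corollary 2.* Choose $p\ge1$ with $(p+1)(2\beta-1)>1$. Then Assumption 1 and (3) hold. By Karamata's theorem, $\sigma_n=n^{3/2-\beta+o(1)}$ and

$$|\mathrm EU_{0,r}U_{k,r}|\le\Big(\sum_j|a_ja_{j+k}|\Big)^r=k^{-r(2\beta-1)+o(1)}.$$

So $\|\sum_{t\le n}U_{t,r}\|\le Cn^{-c}\sigma_n$ for $2\le r\le p$. Let $\epsilon>0$ be small.

In (i), Lemma 2 shows that $S_n(u(x\tau);0)-S_n(u(x\tau);p)$ is $O_P((x\tau)^{1-\epsilon}\sigma_n)$, uniformly in $x\le1$. This is $o_P(x^\nu\sqrt K)$, and Theorem 3(i) applies.

In (ii), the interval $[u(\tau),u(\tau/2)]$ has $F$-measure $\tau/2$. Its length is $O(\tau^{-\epsilon})$, since all moments are finite. Thus $s_n\ge c\tau^{1+\epsilon}\sigma_n$, which gives $\sqrt K=o(s_n)$. The terms of orders $2,\dots,p$ in (2) are $O_P(\tau^{1-\epsilon}n^{-c}\sigma_n)=o_P(s_n)$, uniformly on $I_\tau$. The term of order $1$ is $f(u)\sum_{t\le n}X_t$, and (4) controls the remainder. □
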